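# Maximal Meaningful Segments Are Disjoint: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desolneux, Moisan and Morel showed that distinct maximal segments on the same line do not meet, provided that a conjectured inequality between binomial tails holds. We give a short, self-contained proof of their theorem which does not assume the conjecture. It covers segments of all lengths and every precision $0<p<1/2$, hence every precision allowed by their model, and it proves the conjectured inequality in the same range. It uses only the Beta integral and calculus in one variable.

**Keywords:** alignment, maximal segment, number of false alarms, binomial tail

## 1. Introduction

An alignment detector which accepts a segment usually accepts many slightly longer or shorter ones too. Desolneux, Moisan and Morel (2000) remove this redundancy by keeping only the *maximal* segments, those whose number of false alarms is best among the segments that they contain or that contain them. Their Theorem 1 states that distinct maximal segments of a line are disjoint, so that no point of the line is used by two detections.

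That theorem is conditional. It follows in a few lines from their Conjecture 1, an inequality between four binomial tails, and all the difficulty lies in this inequality. They support it in three ways:

- a numerical check, for $p=1/16$ and total length at most 256;
- its validity when the tail is replaced by its Gaussian or large deviation approximation (see also Desolneux et al., 2003);
- a reduction to a second conjecture, on the concavity of the level lines of the incomplete Beta function (see also Desolneux et al., 2008).

We know of no earlier unconditional proof for the exact binomial tail. Related results on the incomplete Beta function concern one parameter at a time (Karp, 2015; Askitis, 2017) or families with a constant mean (Portnoy et al., 2024).

The simplification proposed here is to work with straight lines in the plane of parameters instead of level lines, which are defined only implicitly. Along a straight line, the Beta integral is a Laplace transform. If the line passes on or above two fixed points, a count of sign changes shows that the tail has no local minimum on it. Any chord that we need can be replaced by such a line, by turning it about its right endpoint.

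Two of the devices are classical. Testing a function with two sign changes against a quadratic is the idea of the cut criterion of Karlin and Novikoff (1963); see also Karlin (1968). Integrating along the two branches of the inverse of a convex function was used by Berg and Pedersen (2006) for the median of the Gamma law; see Lyon (2026) for related work on the Beta median. The suggestion to use the Beta integral, and the passage from the inequality to disjointness, are due to Desolneux et al. (2000). No result of these works is assumed below.

Section 2 recalls the definitions. Section 3 studies the binomial tail along a line, and Section 4 derives the inequality and the theorem. The Appendix contains the computation used in Section 3.

## 2. Definition of Maximal Segments

Throughout, the precision $p$ is fixed and $0<p<1/2$. (The original model has $p=1/n$ with $n>2$.) For integers $0\le k\le l$, let

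$$P(k,l)=\sum_{j=k}^{l}\binom lj p^j(1-p)^{l-j}.$$

Consider the sample points of an oriented line in an $N\times N$ image. Each of them is either aligned with the line or not. A *segment* is a nonempty set of consecutive sample points. If a segment $A$ has $l$ points, of which $k$ are aligned, we write $P(A)=P(k,l)$. Its *number of false alarms* is $NF(A)=N^4P(A)$.

**Definition 1** (Maximal segment). A segment $A$ is maximal if

1. $NF(B)\ge NF(A)$ for every segment $B\subset A$;
2. $NF(B)>NF(A)$ for every segment $B\supsetneq A$.

## 3. The Binomial Tail Along a Line

### 3.1. Extension to Real Parameters

For integers $1\le k\le l$, the derivative of $P(k,l)$ with respect to $p$ telescopes to a multiple of $p^{k-1}(1-p)^{l-k}$. This gives the usual formula

$$P(k,l)=\frac{\int_0^p t^{k-1}(1-t)^{l-k}\,dt}{\int_0^1 t^{k-1}(1-t)^{l-k}\,dt}.\tag{1}$$

We use it to extend $P$ to a smooth function on $D=\{(k,l)\in\mathbb R^2:0<k<l+1\}$. We picture $l$ as horizontal and $k$ as vertical.

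On $D$, the function $P$ is strictly decreasing in $k$ and strictly increasing in $l$. Indeed, raising $k$ multiplies the integrand by a strictly increasing function of $t$, which lowers the ratio $\int_0^p/\int_p^1$. Raising $l$ multiplies it by a strictly decreasing function.

### 3.2. A Change of Variable

For $0<\theta<1$, let

$$\psi(t)=\theta\ln\frac{\theta}{t}+(1-\theta)\ln\frac{1-\theta}{1-t},\qquad\text{so that}\qquad \psi'(t)=\frac{t-\theta}{t(1-t)}.$$

This function decreases from $+\infty$ to $0$ on $(0,\theta]$ and increases to $+\infty$ on $[\theta,1)$. For $s>0$, the equation $\psi(t)=s$ therefore has two solutions $t_-(s)<\theta<t_+(s)$, both smooth in $s$. Given a real number $c$, put

$$m_\pm(s)=\left(\frac{t_\pm(s)}{1-t_\pm(s)}\right)^{c}\,|t_\pm'(s)|.$$

**Lemma 1** (Comparison of the two branches). *If $c\ge\max(0,2\theta-1)$, then $m_+/m_-$ is nondecreasing on $(0,\infty)$. If moreover $\theta\ne1/2$, it is strictly increasing.*

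The proof is in the Appendix.

### 3.3. Absence of Local Minima

The condition on $c$ in Lemma 1 will say that a line passes on or above the two points $(k,l)=(1,1)$ and $(k,l)=(0,-1)$.

**Proposition 1** (No local minimum). *Let $\kappa$ be an affine function with slope $\theta\in[0,1)$, such that $\kappa(1)\ge1$ and $\kappa(-1)\ge0$. Then $f(\lambda)=P(\kappa(\lambda),\lambda)$ has no local minimum in the open interval $I=\{\lambda:(\kappa(\lambda),\lambda)\in D\}$.*

**Proof.** If $\theta=0$, then $f$ is strictly increasing. So let $\theta>0$, and write $\kappa(\lambda)=1+c+\theta(\lambda-1)$. The hypotheses mean that $c\ge\max(0,2\theta-1)$. Along the line, the integrand of (1) equals $\left(\frac t{1-t}\right)^c e^{-(\lambda-1)\psi(t)}$, up to a positive factor independent of $t$.

Suppose that $f$ has a local minimum at $l\in I$, with value $\alpha\in(0,1)$. Let $h=\mathbf 1_{(0,p]}-\alpha$, and for $\lambda\in I$ put

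$$G(\lambda)=\int_0^1h(t)\Big(\frac t{1-t}\Big)^c e^{-(\lambda-1)\psi(t)}\,dt=\int_0^\infty g(s)\,e^{-(\lambda-1)s}\,ds,$$

where $g=h(t_-)\,m_-+h(t_+)\,m_+$. This Laplace transform converges absolutely on the open interval $I$, so it can be differentiated under the integral sign there. Since $G(\lambda)$ has the sign of $f(\lambda)-\alpha$,

$$G(l)=G'(l)=0,\qquad G''(l)\ge0.\tag{2}$$

The sign of $g$ is found by comparing $s$ with $s_0=\psi(p)$.

- For $s<s_0$, both $t_-$ and $t_+$ lie on the same side of $p$ as $\theta$. So $g$ has a constant, nonzero sign on $(0,s_0)$.
- For $s>s_0$, we have $t_-<p<t_+$, so $g=(1-\alpha)m_--\alpha m_+$. By Lemma 1, $g$ changes sign at most once on $(s_0,\infty)$, and only from $+$ to $-$.

Hence there are $s_1\in\{0,s_0\}$ and $s_2\in[s_0,\infty]$ such that $g\ge0$ on $(s_1,s_2)$ and $g\le0$ elsewhere, up to finitely many points.

The function $g$ is not zero almost everywhere. If $\theta\ne p$, this follows from the first item, because $s_0>0$. If $\theta=p$, it follows from the second, because $\theta\neq1/2$ and so $m_+/m_-$ is strictly increasing. In particular, $G(l)=0$ forces $s_2>0$.

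Let $Q(s)=(s-s_1)(1-s/s_2)$, with the convention $1/\infty=0$. Then $Qg\ge0$ almost everywhere, and $Qg$ is not zero almost everywhere. Expanding $Q$ and using (2), we get

$$0<\int_0^\infty Q(s)\,g(s)\,e^{-(l-1)s}\,ds=-\frac{G''(l)}{s_2}\le0,$$

a contradiction. ∎

## 4. Disjointness of Maximal Segments

### 4.1. Points Below a Chord

Call $(k,l)$ a *count* if $k$ and $l$ are integers with $0\le k\le l$ and $l\ge1$.

**Proposition 2** (Chord inequality). *Let $(k_1,l_1)$, $(k,l)$ and $(K,L)$ be counts with $l_1<l<L$ and $k_1\le K$. If $(k,l)$ lies on or below the chord joining $(k_1,l_1)$ to $(K,L)$, then*

$$P(k,l)>\min\big(p,\;P(k_1,l_1),\;P(K,L)\big).$$

**Proof.** Let $\mu$ denote the right-hand side. If $k=0$, then $P(k,l)=1>\mu$. So assume $k\ge1$, which implies $K\ge1$. Put

$$\theta=\min\left(\frac{K-k_1}{L-l_1},\ \frac{K-1}{L-1},\ \frac{K}{L+1}\right)\in[0,1),\qquad \kappa(\lambda)=K-\theta(L-\lambda).$$

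The graph of $\kappa$ passes through $(K,L)$. It passes on or above each of the points $(k_1,l_1)$, $(1,1)$ and $(0,-1)$, and through at least one of them, say $(k_0,l_0)$. Thus $\kappa(l)\ge k$, $l_0<l<L$, and Proposition 1 applies to $f(\lambda)=P(\kappa(\lambda),\lambda)$. The affine functions $\kappa(\lambda)$ and $\lambda+1-\kappa(\lambda)$ are nonnegative at $l_0$ and positive at $L$, so $(l_0,L]\subset I$.

We claim that $f(\lambda)$ has a limit at least $\mu$ as $\lambda$ decreases to $l_0$.

1. If $(k_0,l_0)=(1,1)$, the limit is $P(1,1)=p$.

2. If $(k_0,l_0)=(k_1,l_1)$, then $k_1=\kappa(l_1)\ge\kappa(1)\ge1$. So this point is in $D$, and the limit is $P(k_1,l_1)$.

3. If $(k_0,l_0)=(0,-1)$, then $\theta=K/(L+1)$ and $2\theta=\kappa(1)\ge1$. With $\delta=\lambda+1$, the integrand of (1) is $t^{\theta\delta-1}(1-t)^{(1-\theta)\delta-1}$. As $\delta\to0$, its integrals over $(0,p)$ and $(p,1)$ are asymptotic to $1/(\theta\delta)$ and $1/((1-\theta)\delta)$. So the limit is $1-\theta$. Moreover,
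$$P(K,L)\le2^{-L}\sum_{j=K}^L\binom Lj\le\frac{L-K+1}{L+1}=1-\theta.$$
The first inequality holds because the tail increases with $p$. For the second, $2K\ge L+1$ shows that the symmetric ranges $j\ge K$ and $j\le L-K$ are disjoint. Together they carry the $2(L-K+1)$ smallest of the $L+1$ binomial coefficients, and the average of these is at most $2^L/(L+1)$.

So $f$ extends continuously to $[l_0,L]$, with both end values at least $\mu$. By Proposition 1, its minimum on this interval is attained at no interior point. Therefore $f(l)>\mu$, and

$$P(k,l)\ge P(\kappa(l),l)=f(l)>\mu.\qquad∎$$

### 4.2. Union and Intersection

The next statement is Conjecture 1 of Desolneux et al. (2000).

**Corollary 1.** *Let $0<p<1/2$, and let $(k_i,l_i)$, $i=1,2,3$, be counts. Then*

$$\min\big(p,\;P(k_1,l_1),\;P(k_1+k_2+k_3,\,l_1+l_2+l_3)\big)<\max_{i\in\{2,3\}}P(k_1+k_i,\,l_1+l_i).\tag{3}$$

**Proof.** Consider the chord from $(k_1,l_1)$ to $(k_1+k_2+k_3,\,l_1+l_2+l_3)$. Its midpoint is also the midpoint of the two points $(k_1+k_i,\,l_1+l_i)$, $i=2,3$. So one of these two points lies on or below the chord, and Proposition 2 applies to it. ∎

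**Theorem 1** (Disjointness). *Let $0<p<1/2$. Two distinct maximal segments of the same oriented line have no common point.*

**Proof.** Let $A\ne B$ be maximal segments which meet. Neither contains the other: if $A\subsetneq B$, Definition 1 gives both $P(A)\ge P(B)$ and $P(B)>P(A)$. So $A\cap B$, $A\setminus B$ and $B\setminus A$ are segments, and $A\cup B$ is a segment strictly containing $A$ and $B$.

Since $P(A)<P(A\cup B)\le1$, the segment $A$ contains an aligned point. Comparing $A$ with this one-point segment gives $P(A)\le p$. Likewise $P(B)\le p$. By maximality, we then have

$$\max\big(P(A),P(B)\big)\le\min\big(p,\;P(A\cap B),\;P(A\cup B)\big).$$

This contradicts (3), applied to the counts of $A\cap B$, $A\setminus B$ and $B\setminus A$. ∎

*Remark.* The strict inequality (3) fails at $p=1/2$, where $P(1,1)=P(2,3)=P(3,5)=1/2$.

## 5. Conclusion

For $0<p<1/2$, maximal segments of a line are disjoint for the exact number of false alarms, whatever their lengths and whether or not they are meaningful. The proof needs no approximation of the binomial law and no numerical check. It also bypasses the stronger conjecture on the concavity of level lines, which we do not claim to settle here.

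## A. Appendix

**Proof of Lemma 1.** Let $v=\theta(1-\theta)$. On either branch, $t'=t(1-t)/(t-\theta)$. Differentiating

$$\ln m=c\ln\frac t{1-t}+\ln\big(t(1-t)\big)-\ln|t-\theta|$$

with respect to $s$ gives

$$(\ln m)'=\frac{c+1-2t}{t-\theta}-\frac{t(1-t)}{(t-\theta)^2}=\frac c{t-\theta}-\frac v{(t-\theta)^2}-1.$$

Put $X=v/(t_+-\theta)$ and $Y=v/(\theta-t_-)$, so that $X>\theta$ and $Y>1-\theta$. Then

$$v\,\Big(\ln\frac{m_+}{m_-}\Big)'=(X+Y)(Y+c-X).$$

It remains to show that $X\le Y+c$, with strict inequality when $\theta\ne1/2$.

Integrate $\psi'$ from $\theta$ to $t_+$ with the substitution $t=\theta+v/x$, and from $\theta$ to $t_-$ with $t=\theta-v/y$. Both integrals equal $s$, so

$$\int_X^\infty\frac{dx}{x\,(x+1-\theta)\,(x-\theta)}=\frac sv=\int_Y^\infty\frac{dy}{y\,(y+\theta)\,(y+\theta-1)}.\tag{4}$$

For $y\ge Y$ and $x=y+c$, the hypotheses $c\ge0$ and $c\ge2\theta-1$ give

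$$x\ge y,\qquad x+1-\theta\ge y+\theta,\qquad x-\theta\ge y+\theta-1>0.$$

So the left-hand integrand of (4), which is positive on $(\theta,\infty)$, has integral at most $s/v$ over $(Y+c,\infty)$. Hence $X\le Y+c$. If $\theta\ne1/2$, then $c$ cannot equal both $0$ and $2\theta-1$. One of the three comparisons is then strict, and $X<Y+c$. ∎
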